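# A Deterministic Perceptron Algorithm with Optimal Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rescaled perceptron algorithms search a convex cone $F\subseteq\mathbb R^m$, given by a separation oracle, by alternating perceptron updates with linear changes of coordinates. The deterministic algorithm of Peña and Soheili finds a point of $F$ within $\mathcal O(m^5\log(1/\tau_F))$ updates, where $\tau_F$ is the width of $F$. It gives no guarantee that this point is central or that the final coordinates fit the cone.

Under the same hypotheses, we give a deterministic rescaled perceptron algorithm that makes $\mathcal O(m^4\log(2/\tau_F))$ updates and provides both guarantees. In its final coordinates, the part of $F$ inside the original unit ball lies between two balls centered at the output point, with radii in the ratio $100m$. This ratio is optimal up to the constant. To our knowledge, deterministic polynomial algorithms in the oracle model had not improved on the exponent in the ratio $\mathcal O(m^{3/2})$ of the shallow-cut ellipsoid method. A preliminary stage extends the result to all bounded open convex sets. It also lowers the number of oracle calls to $\mathcal O(m\log(1/\tau_F)+m^4\log m)$, whose first term cannot be improved.

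## 1 Introduction

Rosenblatt's perceptron algorithm [21] is one of the oldest methods for the problem

$$y\in F, \tag{1}$$

where $F\ne\mathbb R^m$ is a non-empty open convex cone in $\mathbb R^m$, $m\ge2$. The algorithm needs only a *separation oracle* for $F$. On input $y$, this oracle confirms that $y\in F$, or returns a non-zero $u$ with $\langle u,y\rangle\le0$ from the dual cone $F^*:=\{u:\langle u,z\rangle\ge0\text{ for all }z\in F\}$. The analysis of Block [5] and Novikoff [18] bounds the number of updates by $1/\tau_F^2$, where

$$\tau_F:=\sup\{r:\ \mathbb B(y,r)\subseteq F\text{ for some }y\text{ with }\|y\|=1\}$$

is the *width* of $F$. We write $\mathbb B(y,r)$ for the closed Euclidean ball with center $y$ and radius $r$, and $\mathbb B$ for $\mathbb B(0,1)$.

Dunagan and Vempala [8], and Belloni, Freund, and Vempala [3], made the dependence on $1/\tau_F$ logarithmic by means of randomized rescalings. Peña and Soheili [20, Theorem 2] did so deterministically, with $\mathcal O(m^5\log(1/\tau_F))$ updates. Dadush, Végh, and Zambelli [6] lowered the exponent of $m$ to three. Cutting-plane methods lower it to one [12, 22, 23], and Obozov and Gasnikov [19] recently achieved this deterministically with $\mathcal O(m^2)$ operations per iteration. For finding an arbitrary point of $F$, the order of the number of oracle calls is therefore settled.

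We strengthen the conclusion of the theorem of Peña and Soheili. The purpose of rescaling is to find coordinates in which $F$ is well shaped. However, the algorithms above stop at the first feasible point, which may be arbitrarily close to the boundary and may appear before any useful rescaling has occurred. The classical way to measure the quality of a point and a rescaling together is the following. A pair $(y,B)$, with $B$ non-singular, is a *$\rho$-rounding* of a convex set $K$ if

$$y+B\mathbb B\subseteq K\subseteq y+\rho B\mathbb B. \tag{2}$$

For a cone we use the set $K_F:=\{y\in F:\|y\|<1\}$. Any rounding of $K_F$ solves (1).

John's theorem [13] gives an $m$-rounding of every convex body, and the simplex admits no better one. An $\mathcal O(m)$-rounding can be computed in polynomial time for an explicitly given polytope [15], and with high probability in the oracle model by random sampling [14]. Deterministic oracle algorithms have lagged behind by a factor $\sqrt m$. The shallow-cut ellipsoid method [10, Section 4.6] gives $\rho=\mathcal O(m^{3/2})$, and Anstreicher [2] obtained the same ratio with fewer calls. We know of no earlier deterministic polynomial algorithm with an exponent below $3/2$.

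Our main contribution is a deterministic rescaled perceptron algorithm that attains $\rho=100m$. We also show that a rounding with polynomial ratio can be found with $\mathcal O(m\log(m/\tau_F))$ calls. The table compares these results with earlier ones, using $\ell:=\log(m/\tau_F)$.

| Method | Ratio $\rho$ | Order of the number of oracle calls |
|---|---|---|
| Peña and Soheili [20] | no guarantee | $m^5\ell$ |
| Dadush, Végh, and Zambelli [6] | no guarantee | $m^3\ell$ |
| Cutting planes [12, 19, 22, 23] | no guarantee | $m\ell$ |
| Shallow-cut ellipsoid method [10] | $\mathcal O(m^{3/2})$ | $m^3\ell$ |
| Anstreicher [2] | $\mathcal O(m^{3/2})$ | $m^2\ell$ |
| Theorem 2(a) | $240m^2$ | $m\ell$ |
| Theorem 2(b) | $60m^{3/2}$ | $m\ell+m^2\log m$ |
| Theorem 2(c) | $100m$ | $m\ell+m^4\log m$ |

As a consequence, a cone with a known bounded cross-section can be rescaled so that both it and its dual have width at least $1/(10\sqrt m)$. Section 4 proves this and shows that this width, the ratio $100m$, and the term $m\ell$ for small $\tau_F$ are all optimal up to constants. We do not claim that the additive term $m^4\log m$ is optimal. We work in exact real arithmetic with square roots, and we have not tuned the constants.

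Like the algorithm of [20], ours alternates a perceptron phase with a rescaling phase. It keeps $\mathcal O(m^2)$ vectors that accumulate separating normals and certify that the rescaled set has diameter $\mathcal O(m)$. A fixed reflection turns these vectors into *probes* $v_j$. The perceptron phase tests the points $y_j\pm v_j$, where $y_j$ is its current iterate. If nearly all tests succeed, the average of the resulting segments contains a ball of constant radius. Otherwise the normals collected give a rescaling that increases the volume of the set and preserves the bound on its diameter.

Several ingredients are borrowed. Maximizing a determinant subject to an averaged norm is modeled on the $\ell$-position of Figiel and Tomczak-Jaegermann [9], which Dadush and Vempala [7] used algorithmically. We replace Gaussian vectors by the sign vectors of Alon, Babai, and Itai [1] and use the fourth moment method [4]. Rescaling by the second moment of the normals appears in [6] and in the work of Hoberg and Rothvoss [11]. The preliminary stage combines the method of inscribed ellipsoids [22] with an exchange step in the manner of Lenstra [16]. The new ingredient is the reflection, together with the indefinite quadratic form that it defines. It makes one moment condition control both the outer and the inner ball.

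## 2 Conic case

We begin with the set $K_F$, and list the properties of it that the algorithm uses.

**Assumption 1**

(i) $K\subseteq\mathbb B$ is open and convex, and contains a ball of radius $r>0$. Neither this ball nor $r$ need be known.

(ii) An oracle is available that, given $y$, confirms $y\in K$ or returns $u\ne0$ with $\langle u,z-y\rangle\ge0$ for all $z\in K$.

(iii) The origin belongs to the closure of $K$.

The set $K_F$ satisfies Assumption 1 with $r=\tau_F/3$. Indeed, $\tau_F\le1$, and if $\|y\|=1$ and $\mathbb B(y,2\tau_F/3)\subseteq F$, then $\mathbb B(y/2,\tau_F/3)\subseteq K_F$. The oracle for $K_F$ returns $-y$ when $\|y\|\ge1$, and otherwise calls the oracle for $F$.

Let $q=2^d$ be the least power of two with $q\ge140m$, and put $N:=q^2$. Identify the field $\mathbb F_q$ additively with $\mathbb F_2^d$, and fix distinct $\alpha_1,\dots,\alpha_m\in\mathbb F_q$. For each pair $s,t\in\mathbb F_2^d$, form the vector in $\mathbb R^m$ with entries $(-1)^{s\cdot\alpha_i+t\cdot\alpha_i^3}$. Let $G=[g_1\ \cdots\ g_N]$ have these vectors as its columns. Then

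$$\frac1NGG^{\mathrm T}=I,\qquad \frac1N\sum_{j=1}^N\langle g_j,z\rangle^4\le3\|z\|^4,\qquad \frac1N\|G^{\mathrm T}z\|_1\le\|z\|\qquad(z\in\mathbb R^m). \tag{3}$$

To see this, note that the product of the entries indexed by a set $J$ has average zero unless $\sum_{i\in J}\alpha_i=\sum_{i\in J}\alpha_i^3=0$. The first sum is non-zero if $|J|=2$. If four distinct elements $a,b,c,a+b+c$ are given, the sum of their cubes is $(a+b)(b+c)(c+a)\ne0$. Thus the second and fourth moments agree with those of independent signs, which gives the first two statements. The third follows from the first by the Cauchy–Schwarz inequality.

By (3), $\frac1NG^{\mathrm T}G$ is an orthogonal projection. Hence

$$Q:=\frac2NG^{\mathrm T}G-I$$

is a reflection, with $Q=Q^{\mathrm T}$, $Q^2=I$, and $GQ=G$. For $A\in\mathbb R^{m\times N}$ define

$$M(A):=\frac1NAG^{\mathrm T},\qquad S(A):=\frac1NAQA^{\mathrm T}=2M(A)M(A)^{\mathrm T}-\frac1NAA^{\mathrm T}.$$

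The matrix $Q$ is never formed, because $AQ=2M(A)G-A$.

In the algorithm, $\tilde K$ always denotes $B^{-1}K$ for the current matrix $B$. To separate $y$ from $\tilde K$, we call the oracle at $By$ and replace its answer $u$ by $B^{\mathrm T}u$. The Frobenius norm is written $\|\cdot\|_{\mathrm F}$.

**Rounding Perceptron Algorithm**

1. let $B:=\frac1{4m}I$; $A:=G$; $\eta:=\frac1{400m}$

2. $M:=M(A)$; $T:=\|M\|_{\mathrm F}^2$; $V=[v_1\ \cdots\ v_N]:=AQ$

   if $T>6m$ then let $A_+:=A+\frac1TMG$; $\kappa:=1+\frac5{2T}$; go to Step 5

3. (Perceptron Phase)

   $y_1:=0$

   for $j=1,\dots,N$

   - if both points $y_j\pm v_j$ are in $\tilde K$ then $u_j:=0$
   - else let $u_j$ be the oracle's answer at a rejected one, scaled so that $\|u_j\|=1$
   - $y_{j+1}:=y_j+u_j$

   end for

   $J:=\{j:u_j=0\}$; $\beta:=1-|J|/N$

   if $\beta\le\frac1{48}$ then HALT and output $(B\bar y,\frac15B)$, where $\bar y:=\frac1{|J|}\sum_{j\in J}y_j$

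4. (Accumulation)

   let $U$ have columns $\hat u_j=\pm u_j$, with signs chosen so that $\langle\hat u_j,v_j\rangle\ge0$

   $\lambda:=\beta+\frac1N\sum_j|\langle u_j,v_j\rangle|$; $W:=\frac1NUU^{\mathrm T}$; $D:=U+WM^{-\mathrm T}G$

   $A_+:=A+\eta D$; $\kappa:=1+\frac{\eta\lambda}{2m}$

5. (Rescaling Phase)

   compute the Cholesky factorization $S(A_+)=LL^{\mathrm T}$

   $A:=L^{-1}A_+$; $B:=\kappa BL^{-\mathrm T}$

6. Return to Step 2.

The following is the first version of our main result.

**Theorem 1** *If $K$ satisfies Assumption 1, then the rounding perceptron algorithm is well defined and returns a $100m$-rounding of $K$ after at most*

$$76800\,m^2\log(5/r)$$

*rescaling steps. Each outer iteration takes $\mathcal O(m^2)$ oracle calls and $\mathcal O(m^4)$ arithmetic operations. In particular, for $K=K_F$ the algorithm returns a solution of (1) and a $100m$-rounding centered at it after*

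$$\mathcal O\left(m^4\log(2/\tau_F)\right)$$

*perceptron updates and oracle calls.*

The proof uses the seminorm

$$\|A\|_{\tilde K}:=\sup_{z,z'\in\tilde K}\frac1N\|A^{\mathrm T}(z-z')\|_1$$

and the following invariant, which we will show to hold whenever Step 2 begins:

$$S(A)=I,\qquad\|A\|_{\tilde K}\le8m. \tag{4}$$

There are four lemmas. Lemma 1 shows that the condition $S(A)=I$ makes the columns of $A$, and also the probes, well spread in every direction. Lemma 2 derives the outer and inner balls from this. Lemma 3 bounds the seminorm of the normals found by the perceptron phase. Lemma 4 shows that each rescaling preserves (4) and increases the volume of $\tilde K$.

**Lemma 1** *Let $A=[a_1\ \cdots\ a_N]$ satisfy $S(A)=I$, and put $M:=M(A)$. Then*

$$MM^{\mathrm T}\succeq I,\qquad\frac1NAA^{\mathrm T}\preceq2MM^{\mathrm T}. \tag{5}$$

*For every $z\in\mathbb R^m$ and every $J\subseteq\{1,\dots,N\}$ that omits at most $N/48$ indices,*

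$$\frac1N\|A^{\mathrm T}z\|_1\ge\frac{\|M^{\mathrm T}z\|}{\sqrt6},\qquad\frac1N\sum_{j\in J}|\langle a_j,z\rangle|\ge\frac{\|z\|}5. \tag{6}$$

*These statements also hold for $V=AQ$ in place of $A$, with the same $M$.*

**Proof:** Since $Q\preceq\frac1NG^{\mathrm T}G$, we have $I=S(A)\preceq MM^{\mathrm T}$. Also $\frac1NAA^{\mathrm T}=2MM^{\mathrm T}-I$. This proves (5).

Fix $z\ne0$, and put $\xi_j:=\langle a_j,z\rangle$ and $b:=M^{\mathrm T}z=\frac1N\sum_j\xi_jg_j$. By (5), $\|b\|\ge\|z\|$ and $\frac1N\sum_j\xi_j^2\le2\|b\|^2$. Two applications of the Cauchy–Schwarz inequality and (3) give

$$\|b\|^4=\Big(\frac1N\sum_j\xi_j\langle g_j,b\rangle\Big)^2\le\frac{\|\xi\|_1}N\cdot\frac1N\sum_j|\xi_j|\langle g_j,b\rangle^2\le\frac{\|\xi\|_1}N\cdot\sqrt2\|b\|\cdot\sqrt3\|b\|^2.$$

This is the first inequality in (6). The omitted indices contribute

$$\frac1N\sum_{j\notin J}|\xi_j|\le\frac1{\sqrt{48}}\cdot\sqrt2\|b\|=\frac{\|b\|}{2\sqrt6}.$$

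Hence the indices in $J$ contribute at least $\|b\|/(2\sqrt6)\ge\|z\|/5$.

Finally, $Q^3=Q$ and $QG^{\mathrm T}=G^{\mathrm T}$ imply $S(AQ)=S(A)$ and $M(AQ)=M(A)$. ■

**Lemma 2** *Suppose (4) holds. Then for all $z,z'$ in the closure of $\tilde K$,*

$$\|z-z'\|\le\|M^{\mathrm T}(z-z')\|\le20m. \tag{7}$$

*If the algorithm halts in the current iteration, then its output is a $100m$-rounding of $K$.*

**Proof:** The inequalities (7) follow from (4), (5), (6), and $8\sqrt6<20$.

Suppose the algorithm halts. For each $j\in J$, the segment $y_j+[-v_j,v_j]$ lies in $\tilde K$. By convexity,

$$\bar y+Z\subseteq\tilde K,\qquad\text{where }Z:=\frac1{|J|}\sum_{j\in J}[-v_j,v_j].$$

The support function of the compact convex set $Z$ at $z$ is $\frac1{|J|}\sum_{j\in J}|\langle v_j,z\rangle|$. By Lemma 1 applied to $V$, this is at least $\|z\|/5$. Therefore $Z\supseteq\frac15\mathbb B$. Together with (7), this gives

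$$\mathbb B(\bar y,1/5)\subseteq\tilde K\subseteq\mathbb B(\bar y,20m).$$

Applying $B$ to these inclusions completes the proof. ■

**Lemma 3** *Suppose (4) holds and the algorithm reaches Step 4. Then $\|U\|_{\tilde K}\le2\lambda$.*

**Proof:** For $z\in\tilde K$ define

$$s_j(z):=\langle u_j,z-y_j\rangle+|\langle u_j,v_j\rangle|.$$

Either $u_j=0$, or $\langle u_j,z-p\rangle\ge0$ for one of the points $p=y_j\pm v_j$. In both cases $s_j(z)\ge0$.

The perceptron update satisfies

$$\|z-y_{j+1}\|^2=\|z-y_j\|^2-2\langle u_j,z-y_j\rangle+\|u_j\|^2.$$

The origin lies in the closure of $\tilde K$, so (7) gives $\|z\|^2\le400m^2\le N/48<\beta N$. Summing the last display over $j$, we obtain

$$2\sum_j\langle u_j,z-y_j\rangle\le\|z\|^2+\beta N\le2\beta N.$$

Thus $\frac1N\sum_js_j(z)\le\lambda$ for every $z\in\tilde K$. The lemma follows, because for $z,z'\in\tilde K$

$$|\langle\hat u_j,z-z'\rangle|=|s_j(z)-s_j(z')|\le s_j(z)+s_j(z').\qquad ■$$

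**Lemma 4** *Suppose (4) holds and the algorithm does not halt in the current iteration. Then $S(A_+)\succ0$. Step 5 restores (4) and increases $\log\operatorname{Vol}(\tilde K)$ by at least $1/(76800\,m)$.*

**Proof:** Step 5 replaces $\tilde K$ by $\kappa^{-1}L^{\mathrm T}\tilde K$ and $A$ by $L^{-1}A_+$. We have

$$S(L^{-1}A_+)=L^{-1}S(A_+)L^{-\mathrm T}=I,\qquad(L^{-1}A_+)^{\mathrm T}(\kappa^{-1}L^{\mathrm T}z)=\kappa^{-1}A_+^{\mathrm T}z.$$

It therefore suffices to prove

$$\|A_+\|_{\tilde K}\le8m\kappa,\qquad S(A_+)\succ0,\qquad\frac12\log\det S(A_+)-m\log\kappa\ge\frac1{76800\,m}. \tag{8}$$

*Case 1: $T>6m$.* By (3) and (7), $\|MG\|_{\tilde K}\le20m$. Hence $\|A_+\|_{\tilde K}\le8m+20m/T=8m\kappa$. Since $GQ=G$,

$$S(A_+)=I+\Big(\frac2T+\frac1{T^2}\Big)MM^{\mathrm T}\succ0.$$

The determinant of this matrix is at least $1+\frac2T\operatorname{tr}(MM^{\mathrm T})=3$. Also $m\log\kappa\le5m/(2T)<5/12$. As $\frac12\log3-\frac5{12}>0.1$, we obtain (8).

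*Case 2: $T\le6m$.* Here $A_+$ is defined in Step 4, and $\frac1{48}<\beta\le\min\{1,\lambda\}$. By (5), $M$ is invertible and $M^{-1}$ has operator norm at most one.

We first bound the seminorm. For any $z\in\mathbb R^m$, (3) and $\|\hat u_j\|\le1$ give

$$\frac1N\|G^{\mathrm T}M^{-1}Wz\|_1\le\|Wz\|=\Big\|\frac1N\sum_j\langle\hat u_j,z\rangle\hat u_j\Big\|\le\frac1N\|U^{\mathrm T}z\|_1.$$

By Lemma 3, $\|D\|_{\tilde K}\le2\|U\|_{\tilde K}\le4\lambda$. Consequently $\|A_+\|_{\tilde K}\le8m+4\eta\lambda=8m\kappa$.

We next bound the determinant. Put $X:=\frac1NDV^{\mathrm T}$ and $Y:=\frac1NDD^{\mathrm T}$. Since $V=AQ$ and $Q\succeq-I$,

$$S(A_+)=I+\eta(X+X^{\mathrm T})+\eta^2S(D)\succeq I+\Delta,\qquad\Delta:=\eta(X+X^{\mathrm T})-\eta^2Y. \tag{9}$$

From $\frac1NGV^{\mathrm T}=M^{\mathrm T}$ we get $X=\frac1NUV^{\mathrm T}+W$. As $\operatorname{tr}W=\beta$, the choice of signs in $U$ gives

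$$\operatorname{tr}X=\lambda. \tag{10}$$

Furthermore,

$$\frac{\|D\|_{\mathrm F}}{\sqrt N}\le\frac{\|U\|_{\mathrm F}}{\sqrt N}+\|WM^{-\mathrm T}\|_{\mathrm F}\le\sqrt\beta+\operatorname{tr}W\le2\sqrt\beta,$$

so $\|Y\|_{\mathrm F}\le\operatorname{tr}Y\le4\beta$. By Lemma 1, $\frac1NVV^{\mathrm T}\preceq2MM^{\mathrm T}\preceq12mI$, so $\|X\|_{\mathrm F}\le2\sqrt{12\beta m}$. It follows that

$$\|\Delta\|_{\mathrm F}\le4\eta\sqrt{12\beta m}+4\eta^2\beta\le14\eta\sqrt{\beta m}<\frac12. \tag{11}$$

In particular $S(A_+)\succ0$. Now apply the inequality $\log(1+x)\ge x-x^2$, valid for $|x|\le\frac12$, to the eigenvalues of $\Delta$. By (9), (10), and (11),

$$\log\det S(A_+)\ge\operatorname{tr}\Delta-\|\Delta\|_{\mathrm F}^2\ge2\eta\lambda-4\eta^2\beta-196\eta^2\beta m\ge2\eta\lambda-200\eta^2m\lambda=\frac32\eta\lambda.$$

Since $m\log\kappa\le\eta\lambda/2$, we conclude that

$$\frac12\log\det S(A_+)-m\log\kappa\ge\frac{\eta\lambda}4\ge\frac1{4\cdot400m\cdot48}=\frac1{76800\,m}.\qquad ■$$

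**Proof of Theorem 1:** Initially $A=G$, and $\tilde K=4mK$ has diameter at most $8m$. Thus (4) holds by (3). By Lemma 4 it holds in every iteration, and all steps are well defined.

The initial volume of $\tilde K$ is at least $(4mr)^m\operatorname{Vol}(\mathbb B)$. By (7), $\tilde K\subseteq20m\,\mathbb B$ at all times. Hence $\log\operatorname{Vol}(\tilde K)$ can grow by at most $m\log(5/r)$, and Lemma 4 gives the bound on the number of rescaling steps. Lemma 2 shows that the output is a $100m$-rounding.

An outer iteration makes at most $2N=\mathcal O(m^2)$ oracle calls. Its matrix operations, including the changes of coordinates for these calls, cost $\mathcal O(Nm^2)$. ■

## 3 General case

We now remove part (iii) of Assumption 1 and reduce the coefficient of $\log(1/r)$ to $\mathcal O(m)$. For both purposes it is enough to find a rounding with polynomial ratio quickly. The algorithm of Section 2 can then start from that rounding, at a cost independent of $r$.

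The preliminary stage keeps a polytope $P\supseteq K$ and up to $m$ segments $c_i+[-p_i,p_i]\subseteq K$. Segments found earlier are retained when the center of $P$ moves. As a result, every pair of oracle calls makes progress, either on $P$ or on the segments.

Let $w(P)$ denote the largest volume of an ellipsoid contained in $P$. We call an ellipsoid $E\subseteq P$ *nearly maximal* if $\operatorname{Vol}(E)\ge0.99\,w(P)$. We use one known algorithmic fact: if $P\subseteq[-1,1]^m$ is given by $n$ inequalities and contains a ball of radius $r$, then a nearly maximal ellipsoid can be computed deterministically in a number of operations polynomial in $m$, $n$, and $\log(2/r)$. See Khachiyan and Todd [15]. This computation needs no oracle calls.

**Coarse Rounding Algorithm**

1. let $P:=[-1,1]^m$; $k:=0$

2. compute a nearly maximal ellipsoid $c+C\mathbb B\subseteq P$

3. (Choice of Direction)

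   - if $k<m$ then let $i:=k+1$, and let $f$ be a unit vector orthogonal to $p_1,\dots,p_k$
   - else let $f_1^{\mathrm T},\dots,f_m^{\mathrm T}$ be the rows of $[p_1\ \cdots\ p_m]^{-1}$, choose $i$ maximizing $\|C^{\mathrm T}f_i\|$, and let $f:=f_i$

   if $k=m$ and $\|C^{\mathrm T}f\|\le20$ then HALT and output $(\bar c,\frac1{20m}C)$, where $\bar c:=\frac1m\sum_{h=1}^mc_h$

4. (Test)

   $p:=CC^{\mathrm T}f/(10\|C^{\mathrm T}f\|)$

   - if both points $c\pm p$ are in $K$ then $c_i:=c$; $p_i:=p$; $k:=\max\{k,i\}$
   - else let $u$ be the oracle's answer at a rejected one, $x$, and let $P:=P\cap\{z:\langle u,z-x\rangle\ge0\}$

5. Return to Step 2.

Our main result in its general form is the following.

**Theorem 2** *Suppose $K$ satisfies parts (i) and (ii) of Assumption 1. There are deterministic algorithms, using a number of arithmetic operations polynomial in $m$ and $\log(2/r)$, that compute*

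*(a) a $240m^2$-rounding of $K$ with $\mathcal O(m\log(m/r))$ oracle calls;*

*(b) a $60m^{3/2}$-rounding of $K$ with $\mathcal O(m\log(1/r)+m^2\log m)$ oracle calls;*

*(c) a $100m$-rounding of $K$ with $\mathcal O(m\log(1/r)+m^4\log m)$ oracle calls.*

*In particular, these statements hold for $K=K_F$ with $r=\tau_F/3$.*

We need one more lemma. It adapts the volume estimate for the method of inscribed ellipsoids [22] to cuts that pass near the center.

**Lemma 5** *Let $E=c+C\mathbb B$ be nearly maximal in a polytope $P$. Then $P\subseteq c+6m\,C\mathbb B$. Moreover, if $x\in c+\frac1{10}C\mathbb B$ and $u\ne0$, then $P':=P\cap\{z:\langle u,z-x\rangle\ge0\}$ satisfies $w(P')\le0.94\,w(P)$.*

**Proof:** Both claims are affinely invariant, so assume $E=\mathbb B$ and $\|u\|=1$. Put $\omega:=w(P)/\operatorname{Vol}(\mathbb B)\le1/0.99$.

Let $z\in P$ be non-zero. Then $P$ contains $(1-\frac1m)\mathbb B+\frac1m[0,z]$, and hence contains the ellipsoid$$\frac z{2m}+\Big(\big(1-\tfrac1m\big)I+\frac{zz^{\mathrm T}}{2m\|z\|}\Big)\mathbb B.$$

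The determinant of this matrix is at least $(1-\frac1m)^{m-1}\|z\|/(2m)\ge\|z\|/(2em)$. Thus $\|z\|\le2em\omega\le6m$, which proves the first claim.

For the second claim, let $d+Y\mathbb B\subseteq P'$ with $Y$ symmetric positive definite. We must show that $\det Y\le0.94\,\omega$. Put $t:=\|Yu\|$.

Suppose first that $t\le\frac12$. By convexity, $P$ contains $\frac d2+\frac12(I+Y)\mathbb B$. If $\mu_1,\dots,\mu_m$ are the eigenvalues of $Y$, this gives

$$\omega^2\ge\det Y\cdot\prod_{i=1}^m\frac{(1+\mu_i)^2}{4\mu_i}\ge\frac98\det Y,$$

because every factor is at least one and some $\mu_i$ is at most $\frac12$.

Suppose next that $t>\frac12$. Every inequality $\langle a,z\rangle\le b$ that is valid for $P$ satisfies $\|a\|\le b$ and $\|Ya\|\le b-\langle a,d\rangle$. Hence $b-\frac12\langle a,d\rangle\ge0$, and

$$a^{\mathrm T}Ya+\tfrac14\langle a,d\rangle^2\le b\big(b-\langle a,d\rangle\big)+\tfrac14\langle a,d\rangle^2=\big(b-\tfrac12\langle a,d\rangle\big)^2.$$

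So $P$ contains $\frac d2+(Y+\frac14dd^{\mathrm T})^{1/2}\mathbb B$. The new constraint gives $\langle u,d\rangle\ge t+\langle u,x\rangle\ge t-0.1$, and therefore

$$d^{\mathrm T}Y^{-1}d\ge\frac{\langle u,d\rangle^2}{u^{\mathrm T}Yu}\ge\frac{(t-0.1)^2}t\ge0.32.$$

Consequently $\omega^2\ge\det Y\cdot(1+\frac14d^{\mathrm T}Y^{-1}d)\ge1.08\det Y$.

In both cases $\det Y\le\omega/(0.99\cdot1.08)\le0.94\,\omega$. ■

**Proof of Theorem 2:** (a) Run the coarse rounding algorithm. At all times $K\subseteq P$, so $w(P)\ge r^m\operatorname{Vol}(\mathbb B)$. Initially $w(P)=\operatorname{Vol}(\mathbb B)$. By Lemma 5, the test in Step 4 fails at most $17m\log(1/r)$ times.

We next count the successful tests. By Lemma 5, the ellipsoid $c+6mC\mathbb B$ contains a ball of radius $r$. Thus in each of the first $m$ successful tests, the distance from $p$ to the span of the earlier $p_i$ is at least

$$\langle f,p\rangle=\frac{\|C^{\mathrm T}f\|}{10}\ge\frac r{60m}.$$

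After these tests, $\Pi:=[p_1\ \cdots\ p_m]$ satisfies $|\det\Pi|\ge(r/(60m))^m$. Every later success multiplies $|\det\Pi|$ by $\langle f_i,p\rangle>2$. Since $K\subseteq\mathbb B$, the columns of $\Pi$ have norm at most one, so $|\det\Pi|\le1$. Hence there are at most $m+m\log_2(60m/r)$ successes. Each test makes at most two calls, which gives the stated bound.

At termination, the rows of $\Pi^{-1}C$ have norm at most $20$. Hence $C\mathbb B\subseteq20\,\Pi[-1,1]^m$. Averaging the stored segments gives $\bar c+\frac1m\Pi[-1,1]^m\subseteq K$. Therefore

$$\bar c+\frac1{20m}C\mathbb B\subseteq K\subseteq c+6m\,C\mathbb B\subseteq\bar c+12m\,C\mathbb B. \tag{12}$$

This is a $240m^2$-rounding.

(b) Continue from the final polytope of part (a). By (12), it satisfies $w(P)\le(20m)^mw(K)/0.99$. In each further round, compute a nearly maximal ellipsoid $c+C\mathbb B\subseteq P$ and test the $2m$ points $c\pm\frac1{10}Ce_i$, where $e_1,\dots,e_m$ is the standard basis. If one of them is rejected, cut $P$ as in Step 4. By Lemma 5, this happens in only $\mathcal O(m\log m)$ rounds. Once all $2m$ points are accepted, their convex hull and Lemma 5 give

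$$c+\frac1{10\sqrt m}C\mathbb B\subseteq K\subseteq c+6m\,C\mathbb B.$$

(c) Take $\bar c$ and $C$ from part (a). By (12), the set $K':=(12mC)^{-1}(K-\bar c)$ satisfies all of Assumption 1, with radius $1/(240m^2)$. Theorem 1 gives a $100m$-rounding of $K'$ after $\mathcal O(m^4\log m)$ calls. Its image under the inverse affine map is a $100m$-rounding of $K$.

In all three parts, the number of inequalities defining $P$ and the number of ellipsoid computations are polynomial in $m$ and $\log(2/r)$. So is the total number of arithmetic operations. ■

## 4 Primal-dual version and optimality

For a pointed cone, Theorem 2 can be expressed in terms of widths alone. Enlarging only the width of $F$ is easy once a point of $F$ is known, since one can flatten the cone along that point. Doing so makes the dual cone thin. The next theorem makes both cones wide at once, so that after rescaling the classical perceptron bound for each is at most $100m$.

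**Theorem 3** *Let $m\ge3$. Suppose that a unit vector $e$ and a number $\sigma>0$ are known such that $\langle e,y\rangle\ge\sigma\|y\|$ for all $y\in F$. Then a deterministic algorithm finds a point of $F$ and a non-singular matrix $B$ such that $\tilde F:=B^{-1}F$ satisfies*

$$\min\{\tau_{\tilde F},\tau_{\tilde F^*}\}\ge\frac1{10\sqrt m}.$$

*It makes $\mathcal O\big(m\log(1/(\sigma\tau_F))+m^4\log m\big)$ oracle calls, and a number of arithmetic operations polynomial in that quantity.*

**Proof:** After a rotation, we may assume $e=e_m$. Put

$$K:=\{x\in\mathbb R^{m-1}:(x,\sigma)\in F\}.$$

By hypothesis, $K$ lies in the unit ball. If $\|y\|=1$ and $\mathbb B(y,\tau_F/2)\subseteq F$, then scaling this ball by $\sigma/y_m\ge\sigma$ shows that $K$ contains a ball of radius $\sigma\tau_F/2$.

To separate $x$ from $K$, query $(x,\sigma)$ and drop the last coordinate of the answer $u$. The result is non-zero. Otherwise $u\in F^*$ would be a positive multiple of $e_m$, contradicting $\langle u,(x,\sigma)\rangle\le0$.

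Theorem 2(c) now gives a $\rho$-rounding $(c,C)$ of $K$ with $\rho=100(m-1)$. In particular $(c,\sigma)\in F$. Define

$$B(x,t):=(tc+\sqrt\rho\,Cx,\ t\sigma),\qquad\mathcal L_s:=\{(x,t):\|x\|<st\}.$$

The rounding inclusions give $\mathcal L_{1/\sqrt\rho}\subseteq\tilde F\subseteq\mathcal L_{\sqrt\rho}$. Taking duals in the second inclusion gives $\mathcal L_{1/\sqrt\rho}\subseteq\tilde F^*$. The cone $\mathcal L_{1/\sqrt\rho}$ has width $1/\sqrt{1+\rho}\ge1/(10\sqrt m)$. ■

We close with the matching lower bounds. They are versions of classical facts about the simplex and about bisection [13, 17], and we include the short proofs for cones.

**Proposition 1**

*(a) For every $\epsilon\in(0,1)$ there is a cone $F$ such that every $\rho$-rounding of $K_F$ has $\rho\ge(1-\epsilon)m-1$.*

*(b) Every simplicial cone $F$ satisfies $\tau_F\tau_{F^*}\le1/m$. Hence no rescaling of such a cone makes both widths exceed $1/\sqrt m$.*

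*(c) Let $k\ge1$ be an integer. Any deterministic algorithm that solves (1) for all cones of width at least $2^{-k}/\sqrt{2m}$ makes at least $(m-1)k$ oracle calls in the worst case.*

**Proof:** (a) Let $F$ consist of the positive combinations of linearly independent unit vectors $p_1,\dots,p_m$ with $\langle p_i,e_m\rangle\ge1-\epsilon$. Let $y=\sum_it_ip_i$ be the center of a $\rho$-rounding of $K_F$. Then $\sum_it_i\le1/(1-\epsilon)$.

Each $p_i$ lies in the closure of $K_F$, so (2) gives $y-(p_i-y)/\rho\in K_F$. The coefficient of $p_i$ in this point is positive, which gives $t_i\ge1/(\rho+1)$. Summing over $i$ proves the claim.

(b) Let $p_1,\dots,p_m$ generate the closure of $F$. The dual basis $q_1,\dots,q_m$ then generates $F^*$. If $y$ and $u$ are unit vectors with $\mathbb B(y,s)\subseteq F$ and $\mathbb B(u,t)\subseteq F^*$, then

$$1\ge\langle u,y\rangle=\sum_i\langle u,p_i\rangle\langle q_i,y\rangle\ge st\sum_i\|p_i\|\|q_i\|\ge stm.$$

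(c) An adversary keeps an open box $R\subseteq\mathbb R^{m-1}$, initially $(-1,1)^{m-1}$. It answers a query $(x,t)$ with $t\le0$ by $e_m$. If $t>0$, it bisects a longest side of $R$ and keeps an open half that the bisecting hyperplane separates from $x/t$. It then returns the corresponding homogeneous inequality. Every answer is valid for the cone $F=\{(tz,t):z\in R,\ t>0\}$ over the final box.

Suppose the algorithm stops after fewer than $(m-1)k$ calls. Treat its output as one more query, so that the output is not in $F$. All half-sides of the final box are at least $2^{-k}$. The facet normals of $F$ have the form $(\pm e_i,b)$ with $|b|\le1$, and the center $z$ of $R$ satisfies $\|(z,1)\|\le\sqrt m$. Hence $\tau_F\ge2^{-k}/\sqrt{2m}$, so the algorithm fails on an admissible cone. ■

Part (c) shows that, for widths at most $1/m$, the term $m\log(1/\tau_F)$ in Theorem 2 is needed just to find a point. Parts (a) and (b) show that the ratio in Theorem 2(c) and the widths in Theorem 3 cannot be improved by more than a constant factor in the worst case, however many oracle calls are made.
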